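# How Balanced Can Proportionally Fair Clusters Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-centroid clustering, an agent's loss combines its distance to its assigned center with its maximum distance to a member of its cluster. Cookson, Shah, and Yu proved that a constant approximation to the core always exists in this model, even when the two distances come from different metrics, but not if all clusters must have the same size. We determine how much imbalance is needed.

Let $\tau=\lceil n/k\rceil\ge2$ for $n$ agents and $k$ clusters. With two metrics, no finite approximation can be guaranteed using clusters of at most $2\tau-2$ agents, whereas a $6$-core clustering with clusters of at most $2\tau-1$ agents can be found in polynomial time. For the centroid loss alone, the exact threshold is $\lfloor3\tau/2\rfloor$. For a single metric with weight $\lambda\in(0,1)$ on the non-centroid loss, the best ratio is $\Theta(1/\sqrt\lambda)$ at every capacity from $\lfloor3\tau/2\rfloor$ to $2\tau-2$. It lies between $1/\lambda$ and $1+1/\lambda$ at every feasible capacity below $\lfloor(4\tau+1)/3\rfloor$, and at that capacity it drops to $O(\lambda^{-11/12})$.

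## 1 Introduction

When the points being clustered are people, a clustering should give no large group a reason to leave. The *core* formalizes this. Any $n/k$ of the $n$ agents are entitled to one of the $k$ clusters, so they should not all gain by forming a cluster of their own.

The core was studied by Chen et al. [2019] for agents who want a nearby center, and by Caragiannis et al. [2024] for agents who want nearby companions. Cookson, Shah, and Yu [2025], henceforth CSY, introduced *semi-centroid clustering*, where agents want both. They proved that the $3$-core is nonempty even when the two concerns are measured in unrelated metrics.

Many applications also limit the size of a cluster. A conference session has a fixed length, and a project team cannot absorb half of a class. The main algorithm of CSY imposes no such limit. They show in their Appendix B that exactly equal sizes preclude any finite approximation, using an instance with $n/k=2$. This leaves open whether a small relaxation would suffice. With a hundred agents per cluster on average, would one spare seat in each cluster be enough, or ten?

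We show that ninety-nine are necessary and sufficient. Agents who care only about centers need exactly fifty, and agents who care only about companions need none. Thus, under capacities, semi-centroid clustering is strictly harder than both of the paradigms that it combines.

### 1.1 Our Results

Table 1 gives the best core approximation that can be guaranteed when every cluster has at most $q$ agents.

| Capacity $q$ | Centroid loss | Weighted single metric loss, $0<\lambda<1$ | Dual metric loss |
|---|---|---|---|
| $\tau\le q<\lfloor\frac{4\tau+1}{3}\rfloor$ | $\infty$ | between $1/\lambda$ and $1+1/\lambda$ | $\infty$ |
| $\lfloor\frac{4\tau+1}{3}\rfloor\le q<\lfloor\frac{3\tau}{2}\rfloor$ | $\infty$ | between $\lambda^{-1/2}$ and $O(\lambda^{-11/12})$ | $\infty$ |
| $\lfloor\frac{3\tau}{2}\rfloor\le q<2\tau-1$ | $O(1)$ | $\Theta(\lambda^{-1/2})$ | $\infty$ |
| $q\ge2\tau-1$ | at most $6$ | at most $6$ | at most $6$ |

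*Table 1: Worst-case ratios over instances with $\lceil n/k\rceil=\tau\ge2$. All hidden constants are absolute, and all upper bounds are attained in polynomial time. Some rows are empty for small $\tau$.*

Each of the three thresholds is exact to a single agent. The lower bounds (Theorem 1) hold in the Euclidean plane, with centers available exactly at the agents' locations. Most of our work goes into showing that they fail as soon as the capacity reaches the next threshold (Theorems 2, 3, 5, and 6). We do not determine the exponent of $\lambda$ in the second row, and we do not optimize constants.

The third row shows a discontinuity. A constant ratio is attainable at $\lambda=0$, which is the centroid loss, yet the best ratio diverges as $\lambda$ decreases to $0$.

### 1.2 Related Work

The closest work is Appendix B of CSY. For equal-sized clusters under the weighted single metric loss, it gives a lower bound of $1/\sqrt\lambda$ and an upper bound of $2/\lambda$. The first row of Table 1 narrows this to an additive gap of one. Our lower bounds place multiple agents on the triangle from their Figure 1, and the case $\tau=2$ of Theorem 1(a) recovers their bound.

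For the non-centroid loss, Greedy Capture already gives the $2$-core at capacity $\tau$ [Caragiannis et al., 2024], although the exact core can be empty [Bredereck et al., 2025]. For the centroid loss without capacities, Chen et al. [2019] obtain the $(1+\sqrt2)$-core. Cookson et al. [2026a] prove a lower bound of $2.1508$, and Cookson et al. [2026b] show that $2$ is optimal when every agent's location is a feasible center.

Size constraints have been combined with other fairness requirements, including demographic balance [Le Quy et al., 2021] and the core in friendship graphs [Li et al., 2023]. Our algorithms build on the two-phase plan of CSY, which forms groups greedily and then admits further agents. We also use the standard selection of well-separated points in order of their neighborhood radii, as in Jung et al. [2020].

## 2 Preliminaries

### 2.1 Clustering Model and Loss Functions

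There are a set $\mathcal N$ of $n$ agents, a finite set $\mathcal M$ of centers, and an integer $k$. A *clustering* $\mathcal X$ partitions $\mathcal N$ into at most $k$ clusters and assigns a center to each. As in CSY, clusters may share a center, and each agent is charged for the center of its own cluster. The clustering has *capacity $q$* if no cluster has more than $q$ agents.

Given pseudometrics $d^m$ on $\mathcal N$ and $d^c$ on $\mathcal N\cup\mathcal M$, the **dual metric loss** of agent $i$ in a cluster $C$ with center $x$ is
$$\ell_i(C,x)=\max_{j\in C}d^m(i,j)+d^c(i,x).$$
The **weighted single metric loss** has $d^m=\lambda d$ and $d^c=(1-\lambda)d$ for one pseudometric $d$. The cases $\lambda=0$ and $\lambda=1$ are the **centroid** and **non-centroid** losses. We write $\ell_i(\mathcal X)$ for the loss of $i$ in its own cluster.

### 2.2 Proportional Fairness

**Definition 1 (The Core).** Let $\alpha\ge1$. A set $S$ of at least $n/k$ agents *deviates* with $y\in\mathcal M$ if $\alpha\,\ell_i(S,y)<\ell_i(\mathcal X)$ for all $i\in S$. A clustering is in the *$\alpha$-core* if no set deviates.

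Throughout, we set
$$\tau=\lceil n/k\rceil,\qquad h=\lceil(\tau-1)/2\rceil=\lfloor\tau/2\rfloor,\qquad g=\lceil(\tau-1)/3\rceil .$$
We assume $\tau\ge2$, since otherwise every agent can have its own cluster. The thresholds in Table 1 are $2\tau-1$, $\tau+h$, and $\tau+g$. They are the smallest capacities at which $m=1,2,3$ clusters, respectively, can hold $(m+1)\tau-1$ agents.

Removing agents from a cluster never hurts those who remain. Our upper bounds use three consequences of this.

1. It suffices to rule out deviations by exactly $\tau$ agents.
2. We may assume $n=k\tau$, by adding copies of an agent and deleting them afterwards. We do so in Sections 4.2 and 4.3.
3. It suffices to cover $\mathcal N$ by at most $k$ possibly overlapping *teams*, each with a center. Every agent then stays only in the team where its loss is least.

For a single metric, $B(p,t)$ is the set of agents within distance $t$ of $p$. For $U\subseteq\mathcal N$, let $R^U_m(p)$ be the least $t$ with $|B(p,t)\cap U|\ge m$. Note that $R_m^U(p')\le R_m^U(p)+d(p,p')$.

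A team *anchored* at an agent $a$ receives the center $x(a)$ nearest to $a$. For every agent $j$ and every $y\in\mathcal M$,
$$d(j,x(a))\le d(j,a)+d(a,y)\le 2d(j,a)+d(j,y).\tag{1}$$

## 3 Impossibility Results

**Theorem 1.** *Fix $\tau\ge2$ and $\alpha\ge1$, and consider the weighted single metric loss. In each case below, there is an instance in the Euclidean plane, with $n=k\tau$ and $\mathcal M$ equal to the set of agent locations, in which every $\alpha$-core clustering has a cluster of at least the stated size.*

- *(a) If $0<\lambda<1$ and $\alpha<1/\sqrt\lambda$, the size is $2\tau-1$, with $k=2$.*
- *(b) If $0<\lambda<1$ and $\alpha<1/\lambda$, the size is $\lfloor(4\tau+1)/3\rfloor$, with $k=2$.*
- *(c) If $\lambda=0$, the size is $\lfloor3\tau/2\rfloor$, with $k=2\tau-1$.*

*In particular, under the dual metric loss, no finite approximation can be guaranteed at capacity $2\tau-2$.*

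*Proof.* A *gadget* places $2\tau-1$ agents on three sites $a,b,c$, where $d(a,b)=1$ and $d(a,c)=d(b,c)=\Delta\ge1$. A coalition inside a gadget that uses one of its sites as a center has losses at most $\Delta$.

For (a) and (b), take one gadget and one remote agent. Gadget agents who share a cluster with the remote agent, or whose center is at its location, have arbitrarily large loss. For (c), take $\tau$ mutually remote gadgets, as in Cookson et al. [2026a, Theorem 3.1]. Since $k<2\tau$, some gadget contains the center of at most one cluster.

In both cases, sufficiently large distances ensure that every clustering has a gadget with the following structure. A set $I$ of its agents, the *insiders*, lie in one cluster centered in the gadget. Its other agents, the *outsiders*, have loss greater than $\alpha\Delta$, and so are willing to join any deviation inside the gadget.

Fix an $\alpha$-core clustering and such a gadget. Any $\tau$ outsiders would deviate, so $|I|\ge\tau$. In (a) and (b), every site will hold fewer than $\tau$ agents. Then $I$ meets two sites, so every insider not located at the center has loss at least $\lambda+(1-\lambda)=1$.

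*(a)* Put $\tau-1$ agents at each of $a$ and $b$, put one agent at $c$, and let $\Delta=1/\sqrt\lambda$. By symmetry, assume that the center is not at $b$. If the agent at $c$ is an outsider, it deviates with the agents at $b$ and center $b$: their losses fall from at least $1$ to $\lambda\Delta=\sqrt\lambda$. Hence the agent at $c$ is an insider, and every agent at $a$ or $b$ has loss at least $\sqrt\lambda$.

An outsider at $b$ would now deviate with the agents at $a$ and center $a$, since their losses would fall to $\lambda$. The same argument rules out an outsider at $a$. Thus $|I|=2\tau-1$. Taking $\lambda<1/\alpha^2$ gives the last assertion of the theorem.

*(b)* Let $\Delta=1$, and let the numbers $w_a,w_b,w_c$ of agents at the three sites be as equal as possible. Each is at most $\lceil(2\tau-1)/3\rceil\le\tau-1$. Relabel the sites so that the center is at $a$, and let $o_a,o_b,o_c$ count the outsiders at each site.

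If the agents at $b$ join all the outsiders and use center $b$, their losses fall from at least $1$ to at most $\lambda$. This coalition must therefore be too small to deviate, and likewise for $c$:
$$w_b+o_a+o_c\le\tau-1,\qquad w_c+o_a+o_b\le\tau-1.$$
Adding these gives $o_a+o_b+o_c\le w_a-1$. Hence $|I|\ge2\tau-w_a\ge\lfloor(4\tau+1)/3\rfloor$.

*(c)* Put $\lceil\tau/2\rceil$, $\lfloor\tau/2\rfloor$, and $\tau-1$ agents at $a$, $b$, and $c$, and let $\Delta>\alpha$. If the center were at $c$, the $\tau$ agents at $a$ and $b$ would deviate with center $a$. So the center is at $a$ or $b$.

An outsider at $a$ or $b$ would deviate with the agents at $c$ and center $c$. Thus all outsiders are at $c$. Whichever of $a$ and $b$ is not the center holds at least $h$ agents, who would attain loss zero by deviating there with the outsiders. There are therefore at most $\tau-1-h$ outsiders, and $|I|\ge\tau+h$. ∎

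## 4 The Core Under Capacities

We now show that none of the three sizes in Theorem 1 can be increased.

### 4.1 Dual Metric Loss

**Theorem 2.** *For the dual metric loss, a clustering in the $6$-core with capacity $2\tau-1$ can be computed in polynomial time. At most one of its nonempty clusters has fewer than $\tau$ agents.*

Splitting the large clusters of a fair clustering may create more than $k$ clusters, because other clusters may be small. We therefore build groups that each have at least $\tau$ members.

A *proposal* is a triple $z=(p,a,y)$, where $p\in\mathcal N$, $y\in\mathcal M$, and the *radius* $a$ is the $d^m$-distance from $p$ to some agent. Its *price* for agent $j$ is $\pi_j(z)=a+d^c(j,y)$ if $d^m(p,j)\le a$, and is infinite otherwise.

**Algorithm description:** Phase 1 gives each agent a target $u_j$, initially infinite. A pair $(Q,z)$ is *admissible* if $|Q|=\tau$, every $j\in Q$ has a finite price $\pi_j(z)\le u_j$, and some member of $Q$ has an infinite target. Its *value* is $\max_{j\in Q}\pi_j(z)$.

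While an admissible pair exists, record one of minimum value, and lower the infinite targets in $Q$ to that value. Such a pair is easy to find. For each $z$, restrict attention to agents whose price is finite and at most their target, and take the cheapest one with an infinite target together with the $\tau-1$ cheapest others. Let $(Q_j,z_j)$, with $z_j=(p_j,a_j,y_j)$, denote the pair that set $u_j$.

Phase 2 scans the recorded pairs in order of *nonincreasing* radius, and keeps a pair if its set is disjoint from all previously kept sets. Each kept set starts a group that uses the center of its proposal. If an agent $j$ with a finite target lies in no kept set, then $Q_j$ meets a kept set whose radius is at least $a_j$. Add $j$ to that set's group.

Finally, split each group of size $s$ into $\lfloor s/\tau\rfloor$ clusters with sizes in $[\tau,2\tau-1]$, all using the group's center. Any agents with infinite targets form one more cluster, with an arbitrary center.

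**Lemma 1.** *At the end of Phase 1:*

1. *Fewer than $\tau$ targets are infinite.*
2. *If $u_j$ is finite, then $\pi_i(z_j)\le u_i\le u_j$ for all $i\in Q_j$.*
3. *For every set $S$ of $\tau$ agents and every $y\in\mathcal M$, some $j\in S$ has $u_j\le\ell_j(S,y)$.*

*Proof.* Any $\tau$ agents with infinite targets are admissible with a proposal of large enough radius, which proves the first claim. Targets only decrease, so the set of admissible pairs only shrinks and the recorded values are nondecreasing. This proves the second claim.

For the third, choose $p\in S$ minimizing $a=\max_{i\in S}d^m(p,i)$, and let $z=(p,a,y)$. Then $\pi_j(z)\le\ell_j(S,y)$ for all $j\in S$. Suppose for contradiction that $\pi_j(z)<u_j$ for all $j\in S$. If some target in $S$ is infinite, then $(S,z)$ is still admissible. Otherwise, let $j\in S$ have the largest target. Just before $u_j$ was set, $(S,z)$ was admissible and had value less than $u_j$. Both cases are impossible. ∎

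*Proof of Theorem 2.* The size bounds follow from Lemma 1(1). Since at most one cluster has fewer than $\tau$ agents, there are at most $\lceil n/\tau\rceil\le k$ clusters. By Lemma 1(3), it remains to show that $\ell_j(\mathcal X)\le6u_j$ whenever $u_j$ is finite.

Consider the group of a kept pair $(Q,z)$ with $z=(p,a,y)$. Each added agent $j$ is within $d^m$-distance $2a_j\le 2a$ of a member of $Q$. So the whole group is within $d^m$-distance $3a$ of $p$. A member $j\in Q$ therefore has loss at most $4a+d^c(j,y)\le4u_j$.

For an added agent $j$, choose $i\in Q_j\cap Q$. Then
$$\begin{aligned}\ell_j(\mathcal X)&\le(2a_j+a+3a)+d^c(j,y_j)+d^c(i,y_j)+d^c(i,y)\\&\le\pi_j(z_j)+\pi_i(z_j)+4\pi_i(z)\le u_j+5u_i\le6u_j.\qquad∎\end{aligned}$$

### 4.2 Centroid Loss

**Theorem 3.** *For the centroid loss, a clustering in the $1345$-core with capacity $\lfloor3\tau/2\rfloor$ can be computed in polynomial time.*

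We first show that one cluster of $\tau+h$ agents can prevent all deviations within a set of up to $2\tau-1$ agents. For $U\subseteq\mathcal N$ with $|U|\ge\tau$, define
$$\Phi_U(p)=R^U_\tau(p)+2R^U_{\lceil\tau/2\rceil}(p).$$

**Lemma 2.** *Let $p\in U$ minimize $\Phi_U$, let $K$ consist of the $\tau$ agents of $U$ nearest to $p$, and let $F\subseteq U\setminus K$ have at most $\tau-1$ agents. In polynomial time, one can find $G\subseteq F$ with $|G|\le h$ and the following property. For every set $S\subseteq K\cup F$ of $\tau$ agents and every $y\in\mathcal M$, some $j\in S\cap(K\cup G)$ has $d(j,p)\le28\,d(j,y)$.*

*Proof.* Let $V=K\cup F$, and let $K_0\subseteq K$ consist of the $\lceil\tau/2\rceil$ agents nearest to $p$. Call $Z\subseteq V$ *compact* if $d(i,j)<d(i,p)/3$ for all $i,j\in Z$. Compact sets have two properties.

- *A compact set has fewer than $\tau$ agents.* Otherwise it contains some $i\in K$, and $\Phi_U(i)<d(i,p)\le\Phi_U(p)$.
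- *A compact set with at least $\lceil\tau/2\rceil$ agents avoids $K_0$.* Otherwise it contains some $i\in K_0$, and $\Phi_U(i)<R^U_\tau(p)+d(i,p)+\frac23d(i,p)\le\Phi_U(p)$.

For $y\in\mathcal M$, let $W_y=\{j\in V:d(j,p)>28\,d(j,y)\}$. Call $W_y$ *heavy* if $|W_y|>h$. Any $i,j\in W_y$ satisfy $28\,d(i,j)<d(i,p)+d(j,p)\le2d(i,p)+d(i,j)$, so
$$d(i,j)<\tfrac2{27}\,d(i,p).\tag{2}$$
Heavy sets are thus compact, and they lie in $V\setminus K_0$. Since $|V\setminus K_0|\le h+\tau-1\le3h$, no three heavy sets are pairwise disjoint.

Merge intersecting heavy sets repeatedly to obtain disjoint *components*, of which there are at most two. Any two agents $i,j$ in a component are linked by a chain of at most four heavy sets, because a shortest chain of five or more would contain three pairwise disjoint sets. Applying (2) along the chain gives
$$d(i,j)<\big((29/27)^4-1\big)\,d(i,p)<d(i,p)/3.$$
Hence each component $Z$ is compact, and $|Z|\le\tau-1$.

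Let $e=\max\{0,|F|-h\}$, so that $e\le\tau-1-h$. For each component $Z$, let $n_Z=\max\{0,|Z|+e-\tau+1\}$. Then $n_Z\le e$. Also $n_Z\le|Z|-h\le|Z\cap F|$, because $Z$ avoids $K_0$. If two components $Z,Z'$ both have positive values, then
$$n_Z+n_{Z'}\le(h+\tau-1)+2(e-\tau+1)\le e.$$
We can therefore choose $E\subseteq F$ of size $e$ that contains at least $n_Z$ agents of each component $Z$. Let $G=F\setminus E$.

If $W_y$ is not heavy, then $|W_y\cup E|\le h+e\le\tau-1$. If it is heavy and lies in the component $Z$, then $|W_y\cup E|\le|Z|+e-n_Z\le\tau-1$. In both cases, $S$ has a member outside $W_y\cup E$, as required. ∎

To prove Theorem 3, we apply Lemma 2 to dense, isolated sets of agents, and seat the agents that it omits in nearby clusters.

*Proof of Theorem 3.* If $k=1$, a center minimizing the maximum distance gives the exact core. So let $k\ge2$, and write $R(j)=R^{\mathcal N}_{2\tau}(j)$.

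*Step 1: Islands.* Call an agent $p$ *dense* if $R(p)>0$ and $|B(p,R(p)/12)|\ge\tau$. Choose a maximal set $P$ of dense agents for which these balls are pairwise disjoint. For $p\in P$, call $B(p,R(p)/3)$ an *island*. It has between $\tau$ and $2\tau-1$ agents.

Islands are disjoint. Indeed, take distinct $p,p'\in P$ with $R(p)\ge R(p')$. Their two small balls together contain at least $2\tau$ agents, so $R(p)\le d(p,p')+R(p)/12$. This gives $d(p,p')>(R(p)+R(p'))/3$.

We claim that a set $S$ of $\tau$ agents lies inside an island whenever $\operatorname{diam}(S)<R(j)/12$ for some $j\in S$. Such a $j$ is dense, so by maximality some $p\in P$ has $d(j,p)\le(R(j)+R(p))/12$. Together with $R(j)\le R(p)+d(j,p)$, this yields $R(j)\le\frac{13}{11}R(p)$. Every member of $S$ is then within $(2R(j)+R(p))/12<R(p)/3$ of $p$, proving the claim.

A *piece* is an island or a single agent belonging to no island. Every member $j$ of the island of $p$ has $R(j)\ge\frac23R(p)$. Hence the piece containing any agent $j$ lies in $B(j,R(j))$.

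*Step 2: Groups.* Scan the agents in order of nondecreasing $R$. Make $v$ a *leader* if its distance to every earlier leader exceeds $6R(v)$. Every agent $j$ then has a leader $v(j)$ with $R(v(j))\le R(j)$ and $d(j,v(j))\le6R(j)$.

For a leader $v$ and $t\ge R(v)$, let $Q(v,t)$ be the union of the pieces that meet $B(v,t)$. Each $j\in B(v,t)$ has $R(j)\le2t$, so $Q(v,t)\subseteq B(v,3t)$. The sets $Q(v,R(v))$ are therefore pairwise disjoint, and each has at least $2\tau$ agents.

Start the group of $v$ with $Q(v,R(v))$. Add each remaining piece to the group of $v(j)$, where $j$ is the member of the piece with the smallest $R$. We claim that every agent $i$ in the group of $v$ satisfies
$$\max\{R(v),d(i,v)\}\le7R(i).\tag{3}$$
For an added piece, $R(v)\le R(j)\le R(i)$ and $d(i,v)\le7R(j)$. For $i\in Q(v,R(v))$, we have $d(i,v)\le3R(v)$, so it suffices to show that $R(v)\le2R(i)$. If $R(i)<R(v)$, then $v(i)$ precedes $v$ in the scan. Hence $6R(v)<d(v,v(i))\le3R(v)+6R(i)$, as needed.

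*Step 3: Clusters.* Apply Lemma 2 to each island $U$ with $F=U\setminus K$. Open a cluster that contains $K\cup G$ and is anchored at the minimizer of $\Phi_U$. For each group $H$ with leader $v$, open additional empty clusters anchored at $v$ until the group has $\lfloor|H|/\tau\rfloor$ clusters. This uses at most $k$ clusters in total.

Seat the remaining agents of $H$ in order of nondecreasing distance from $v$. When agent $j$ is reached, let $t=\max\{R(v),d(j,v)\}$ and $Q=Q(v,t)\cap H$. Call a cluster of $H$ *available* if it is an additional cluster or belongs to an island inside $Q$.

At most $\lfloor|H\setminus Q|/\tau\rfloor$ clusters are unavailable, so at least $m=\lfloor|Q|/\tau\rfloor\ge2$ are available. Their total capacity is at least
$$m(\tau+h)\ge(m+1)\tau-1\ge|Q|,$$
and all of their current occupants lie in $Q\setminus\{j\}$. So one of them has room, and we seat $j$ there.

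That cluster's anchor is within $4t\le28R(j)$ of $j$, by (3). An agent $j$ seated initially is within $R(j)$ of its anchor. Thus every agent $j$ ends within $28R(j)$ of its anchor.

*Step 4: Fairness.* Fix a set $S$ of $\tau$ agents and a center $y$. If $S$ lies inside an island, then by Lemma 2 some $j\in S$ is within $28\,d(j,y)$ of its anchor. Otherwise, let $j\in S$ be farthest from $y$. Step 1 gives $R(j)\le12\operatorname{diam}(S)\le24\,d(j,y)$, so $j$ is within $672\,d(j,y)$ of its anchor. In both cases, (1) gives $\ell_j(\mathcal X)\le1345\,d(j,y)$. ∎

### 4.3 Weighted Single Metric Loss

We prove one upper bound for each of the first three rows of Table 1.

**Theorem 4.** *For the weighted single metric loss with $\lambda\in(0,1]$, a clustering in the $(1+1/\lambda)$-core with capacity $\tau$ can be computed in polynomial time.*

**Theorem 5.** *For the weighted single metric loss with $\lambda\in(0,1]$, a clustering in the $O(\lambda^{-1/2})$-core with capacity $\lfloor3\tau/2\rfloor$ can be computed in polynomial time.*

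**Theorem 6.** *For the weighted single metric loss with $\lambda\in(0,1]$, a clustering in the $O(\lambda^{-11/12})$-core with capacity $\lfloor(4\tau+1)/3\rfloor$ can be computed in polynomial time.*

Theorem 4 only changes the order in which the $2/\lambda$-approximation of CSY opens its balls.

*Proof of Theorem 4.* Among the remaining agents $U$, choose $p$ minimizing
$$\psi(p)=\lambda R_\tau^U(p)+(1-\lambda)\,d(p,x(p)).$$
Remove the $\tau$ agents of $U$ nearest to $p$, make them a cluster anchored at $p$, and repeat. Each member of this cluster has loss at most
$$(1+\lambda)R^U_\tau(p)+(1-\lambda)\,d(p,x(p))\le(1+1/\lambda)\,\psi(p).$$
If $i$ is the first member of a coalition $S$ to be removed, then $S\subseteq U$ in that round. Hence $\ell_i(S,y)\ge\psi(i)\ge\psi(p)$ for every $y$, so $S$ cannot deviate. ∎

By Theorem 4, we may assume in the other two proofs that $\lambda$ is smaller than any fixed positive constant. In particular, $\lambda\le1/2$.

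Define the *cost* of agent $j$ in a team $T$ anchored at $a$ as
$$c_j(T)=\lambda\operatorname{diam}(T)+2d(j,a).$$
Suppose that a set $S$ of diameter $D$ deviates with center $y$ at factor $\alpha$. For $j\in S\cap T$, inequality (1) gives $\ell_j(\mathcal X)\le c_j(T)+\ell_j(S,y)$. Also $\ell_j(S,y)\ge(\lambda D+d(j,y))/2$. Therefore
$$c_j(T)>\frac{\alpha-1}{2}\big(\lambda D+d(j,y)\big)\quad\text{for every }j\in S\text{ and every team }T\ni j.\tag{4}$$
In each proof we find an agent that violates (4).

#### Capacity $\lfloor3\tau/2\rfloor$

**Algorithm description:** Let $\Lambda=\lambda^{-1/2}$ and $U_1=\mathcal N$. Phase 1 runs for $s=1,\dots,k$. It chooses $p_s\in U_s$ minimizing $\Phi_{U_s}$ and sets $r_s=\Phi_{U_s}(p_s)$. The *block* $K_s$ consists of the $\tau$ agents of $U_s$ nearest to $p_s$, and $U_{s+1}=U_s\setminus K_s$. Write $\rho(j)=r_s$ for $j\in K_s$.

Let $F_s$ consist of the $\tau-1$ agents of $U_{s+1}$ nearest to $p_s$, with $F_k=\emptyset$. Let $G_s\subseteq F_s$ be the set given by Lemma 2.

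In Phase 2, the blocks invite guests in the order $s=1,\dots,k$. An agent $j$ is *eligible* at $s$ if no earlier block has invited it and
$$d(j,p_s)\le9\Lambda r_s,\qquad\rho(j)>192\Lambda r_s.$$
Block $s$ invites as many eligible agents as it can, up to $h$. It takes those in $G_s$ first, and the others in order of distance from $p_s$. The block and its guests form a team $T_s$ anchored at $p_s$.

*Proof of Theorem 5.* The $k$ teams cover $\mathcal N$ and have at most $\tau+h$ members each. The values $r_s$ are nondecreasing. Members of $K_s$ are within $r_s$ of $p_s$, and members of $U_{s+1}$ are at distance at least $r_s/3$ from it. The choice of $p_s$ also gives the following.

> (P) If $Q$ has at least $\tau$ agents and $K_s$ is the first block meeting $Q$, then $r_s\le3\operatorname{diam}(Q)$.

Since $\operatorname{diam}(T_s)\le18\Lambda r_s$, we have $c_j(T_s)\le18r_s/\Lambda+2d(j,p_s)$. This is at most $20r_s$ for a block member and at most $36\Lambda r_s$ for a guest.

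Call $j$ *settled at $s$* if its cost in some team is at most $4000\Lambda r_s$. This holds if $\rho(j)\le192\Lambda r_s$, or if one of the first $s$ blocks invites $j$. Consequently, an agent $j$ within $9\Lambda r_s$ of $p_s$ that is not settled at $s$ was eligible there and was rejected. In that case $j\notin G_s$, and block $s$ has exactly $h$ guests, each of which is in $G_s$ or is at least as close to $p_s$ as $j$ is.

Let $\beta=10^6$ and $\alpha=1+2\beta\Lambda$. Suppose for contradiction that $S$ deviates with $y$. By (4), every cost of every $j\in S$ exceeds
$$\beta\big(D/\Lambda+\Lambda\,d(j,y)\big).\tag{5}$$
Let $K_s$ be the first block meeting $S$. By (P), $r_s\le3D$, so $S\subseteq B(p_s,4D)$. A member of $S\cap K_s$ has cost at most $20r_s$, so (5) gives $D<\Lambda r_s$.

*Case 1: $S\subseteq K_s\cup F_s$.* Lemma 2 provides $j\in S\cap(K_s\cup G_s)$ with $d(j,p_s)\le28\,d(j,y)$. If $j\in K_s$, its cost is at most $54D/\Lambda+56\,d(j,y)$. If $j\in G_s$, it is settled at $s$, and $r_s\le3d(j,p_s)\le84\,d(j,y)$. It then has a cost of at most $336000\Lambda\,d(j,y)$. Both possibilities contradict (5).

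*Case 2: $S\not\subseteq K_s\cup F_s$.* The set $F_s$, together with a member of $S$ outside $K_s\cup F_s$, consists of $\tau$ agents of $U_{s+1}$ within $4D$ of $p_s$. By (P), some block $u>s$ meets this set and has $r_u\le24D$. Hence $d(p_s,p_u)\le4D+r_u\le28D$.

Choose $j\in S$ with $d(j,y)\ge D/2$. Since $4000\Lambda r_u\le192000\Lambda\,d(j,y)$, (5) shows that $j$ is settled at neither $s$ nor $u$. Moreover,
$$d(j,p_u)\le8D+r_u\le\min\{32D,\,9\Lambda r_u\}.$$
So both blocks rejected $j$.

Let $Q$ consist of $j$ and the guests of these two blocks. No agent is invited twice, so $|Q|=2h+1\ge\tau$. Every $i\in Q$ has $\rho(i)>192\Lambda r_s>192D$, and in particular $Q\subseteq U_{u+1}$. Agent $j$ and the guests of $s$ are within $4D$ of $p_s$, and hence within $32D$ of $p_u$.

If all guests of $u$ are also within $32D$ of $p_u$, then (P) gives some $i\in Q$ with $\rho(i)\le192D$, a contradiction. Otherwise, the guests farther than $32D$ belong to $G_u\subseteq F_u$. As $F_u$ consists of nearest agents, it then also contains every agent of $U_{u+1}$ within $32D$ of $p_u$. Thus $Q\subseteq F_u$, contradicting $|F_u|\le\tau-1$. ∎

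#### Capacity $\lfloor(4\tau+1)/3\rfloor$

At this capacity, three teams together can host $\tau-1$ guests. When there are too few nearby agents to form three teams, we instead find an annulus with few agents and handle the region inside it directly.

**Algorithm description:** Let $\Lambda=\lambda^{-1/12}$, and assume $\Lambda>20$. Each round chooses $p$ minimizing $r=R^U_\tau(p)$ among the remaining agents $U$. It creates some teams, removes $\tau$ agents per team from $U$, and sets $\rho(j)=r$ for each removed agent $j$. As before, every set $Q$ of $\tau$ agents has a member with $\rho(j)\le\operatorname{diam}(Q)$.

Let $V_i=U\cap B(p,\Lambda^ir)$ for $0\le i\le5$. There are three kinds of rounds.

*Trivial round ($r=0$).* Remove $\tau$ agents at distance zero from $p$, and make them a team anchored at $p$. Set $L=0$.

*Crowded round ($r>0$ and $|V_5|\ge3\tau$).* Let $L=R^U_{3\tau}(p)$. Remove the $3\tau$ agents of $U$ nearest to $p$, and split them into three equal teams anchored at $p$. After all rounds have ended, add every agent $j$ with $d(j,p)\le\Lambda L$ and $\rho(j)>2\Lambda L$ to one of these teams as a guest. These agents form a set of diameter at most $2\Lambda L$, so there are at most $\tau-1\le3g$ of them. We give each team at most $g$.

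*Sparse round ($r>0$ and $|V_5|<3\tau$).* Split the integers in $[\tau,2\tau-1]$ into at most three intervals of at most $g+1$ integers each. Split those in $[2\tau,3\tau-1]$ into at most two intervals of at most $2g+1$ integers each. Two consecutive numbers $|V_i|$ and $|V_{i+1}|$ must fall in the same interval. With $V=V_{i+1}$ and $L=\Lambda^ir$, there is thus an $m\in\{1,2\}$ such that
$$m\tau\le|V_i|\le|V|<(m+1)\tau,\qquad|V\setminus V_i|\le mg.$$

Let $\sigma=r/\Lambda$. For $z\in V$, call $B(z,\sigma)\cap V$ *heavy* if it has more than $mg$ agents. Merge intersecting heavy sets into components $Z_1,Z_2,\dots$, listed by nonincreasing size and padded with empty sets.

At most five heavy sets are pairwise disjoint. So any two agents of a component are linked by a chain of at most ten heavy sets, and each component has diameter at most $20\sigma<r$. By the choice of $r$, it has fewer than $\tau$ agents. Each nonempty component meets $V_i$, since it has more than $mg$ agents.

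Let $e=\max\{0,|V|-m(\tau+g)\}$ and $w=\tau-1-e$. Note that $w\ge mg$ when $e>0$. Lemma 3 below provides a set $E\subseteq V\setminus(Z_1\cup\dots\cup Z_m)$ of $e$ agents to omit.

Split $V\setminus E$ into $m$ teams of size at most $\tau+g$, with $Z_t$ inside the $t$-th team. Anchor that team in $Z_t\cap V_i$, or at $p$ if $Z_t$ is empty. Finally, remove $m\tau$ agents of $V_i\setminus E$ from $U$. There are enough of them: this is clear if $e=0$, and otherwise $|V_i|-e\ge|V|-mg-e=m\tau$.

**Lemma 3.** *In a sparse round, one can find a set $E\subseteq V\setminus(Z_1\cup\dots\cup Z_m)$ of size $e$ such that $|Z_t\cup E|\le\tau-1$ for all $t>m$.*

*Proof.* At least $|V|-m(\tau-1)\ge e$ agents are available. It suffices to include $n_t=\max\{0,|Z_t|-w\}$ agents of each $Z_t$ with $t>m$. So we need to show that $\sum_{t>m}n_t\le e$.

Suppose otherwise, and let $l$ be the number of positive terms. Each term is at most $e$, so $l\ge2$ and $e>0$. These $l$ components hold at least $e+1+lw=\tau+(l-1)w$ agents. Each of $Z_1,\dots,Z_m$ is at least as large as any of them, and so holds at least $w+1$ agents.

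If $l+m\ge4$, then $|V|\ge\tau+3mg+m\ge(m+1)\tau$. Otherwise $m=1$ and $l=2$, so $|Z_1|\ge(\tau+w)/2$ and $|V|\ge\frac32(\tau+g)>2\tau-1$. Both conclusions contradict $|V|<(m+1)\tau$. ∎

*Proof of Theorem 6.* The algorithm creates $k$ teams of size at most $\tau+g$. Each removed agent belongs to a team created in its round, so the teams cover $\mathcal N$.

The teams of a round lie in $B(p,\Lambda L)$, where $r\le L\le\Lambda^5r$. Hence $\lambda\operatorname{diam}(T)\le r/\Lambda$ for each such team $T$. The anchors and the removed agents lie in $B(p,L)$. Every removed agent $j$ therefore has a cost of at most
$$5L\le5\Lambda^5\rho(j).\tag{6}$$

Let $\alpha=1+100\Lambda^{11}$, and suppose for contradiction that $S$ deviates with $y$. By (4), every cost of every $j\in S$ exceeds
$$50\big(D/\Lambda+\Lambda^{11}d(j,y)\big).\tag{7}$$
Consider the first round that removes a member of $S$. In that round $S\subseteq U$, so $r\le D$. Applying (6) and (7) to the removed member gives $D<\Lambda L/10$. Thus the round is not trivial, and $S\subseteq B(p,\Lambda L)$.

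*Case 1: The round is crowded.* Choose $j\in S$ with $d(j,y)\ge D/2$. Either $j$ is a guest of this round, with cost at most $3\Lambda L$, or $\rho(j)\le2\Lambda L$ and (6) applies. In both cases, $j$ has a cost of at most
$$10\Lambda^6L\le10\Lambda^{11}r\le20\Lambda^{11}d(j,y),$$
contradicting (7).

*Case 2: The round is sparse.* Then $S\subseteq V$. Let $W=S\setminus E$, which is nonempty because $e<\tau$. Each $j\in W$ belongs to a team of this round, where its cost is at most $\sigma+4\Lambda L\le5\Lambda^5r$. By (7), $d(j,y)<\sigma/2$.

Hence $\operatorname{diam}(W)<\sigma<D$, so $W\ne S$ and $e>0$. Members of $Z_1,\dots,Z_m$ have cost at most $41\sigma\le41D/\Lambda$, so (7) excludes them from $W$.

Fix $z\in W$, so that $W\subseteq B(z,\sigma)\cap V$. If this set is not heavy, then $|S|\le mg+e\le\tau-1$. If it is heavy, then $W\subseteq Z_t$ for some $t>m$, and Lemma 3 gives $|S|\le|Z_t\cup E|\le\tau-1$. Both contradict $|S|=\tau$. ∎

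## 5 Discussion

The constant-factor guarantee of CSY is compatible with a limit on cluster sizes precisely when that limit is at least $2\lceil n/k\rceil-1$. The proof of Theorem 1(a) shows why the two losses are harder together. Admitting one distant agent can be necessary to prevent a deviation. But doing so raises the loss even of the agents located at the center, who will then deviate with any nearby agent left out.

The main gap in Table 1 is its second row, where the exponent of $1/\lambda$ lies between $1/2$ and $11/12$. The constants in Theorems 3 and 5 are also large. Finally, CSY attain the $3$-core without capacities, while we attain the $6$-core at capacity $2\tau-1$. We do not know whether this capacity must worsen the optimal ratio at all.
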